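# A Complex Analytic Approach to Intersection Problems with Small Advantage

Claude

*Autonomous unpublished manuscript*

## Abstract

Braverman and Moitra proved that advantage $\epsilon$ for disjointness costs $\Omega(\epsilon n)$ bits, which is what Alice and Bob pay to compare their sets on a random sample of the universe. We show that this is an instance of a general rule. Fix $\gamma>0$ and consider any predicate of $|a\cap b|$ under the promise $|a\cap b|\le(1-\gamma)n$. For every $\epsilon\le 1/4$, the communication needed for advantage $\epsilon$ equals the cost of the best sampling protocol, up to constant factors and an additive $O(\log 1/\epsilon)$.

For several basic predicates we obtain tight bounds without the additive logarithm. Deciding whether two sets share exactly one element takes $\Theta(1+\sqrt\epsilon\, n)$ bits. For $t\le n/2$, deciding whether they share more than $t$ elements takes $\Theta(\min\{n,1+\epsilon n+\epsilon^2tn\})$ bits. We also give applications to the XOR of disjointness instances and to shifted slack matrices of the correlation polytope. All of the lower bounds come from one inequality, which controls the weight of a rectangle when the probability of intersection is a complex number.

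## 1 Introduction

### 1.1 Background

Alice and Bob hold sets $a,b\subseteq[n]$. Deciding with constant error whether these sets are disjoint takes $\Omega(n)$ bits [15, 21, 1]. If the players only need to be correct with probability $1/2+\epsilon$, amplification gives a lower bound of $\Omega(\epsilon^2n)$. Braverman and Moitra [5] improved this to the optimal $\Omega(\epsilon n)$, and used related ideas to prove that approximating clique within $n^{1-c}$ requires extended formulations of size $2^{\Omega(n^c)}$. Göös and Watson [12] gave a simpler proof of the communication bound, and Braun and Pokutta [4] strengthened the bound for extended formulations. Watson [24] proved the same $\Theta(\epsilon n)$ bound for several relatives of disjointness.

The matrix behind these results has entries $(|a\cap b|-1)^2$. It records the slack of a vertex of the correlation polytope in a valid inequality [8]. The inequality is tight exactly when $|a\cap b|=1$. At constant error, testing this condition costs about as much as disjointness, but at small advantage the two problems look different. If the players inspect a $\delta$ fraction of the universe, they get advantage about $\delta$ for disjointness. To recognize a single common element they must also rule out a second one, and they get only about $\delta^2$. So sampling pays $\sqrt\epsilon\,n$ bits, whereas [5] gives a lower bound of $\epsilon n$.

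**Question 1.1.** *Is there a question about the size of the intersection on which some protocol reaches a given advantage much more cheaply than sampling does?*

Predicates of $|a\cap b|$ have been classified, up to polylogarithmic factors, for bounded-error quantum protocols [22] and for unbounded-error protocols [23]. There are also bounded-error classifications of permutation-invariant functions [9, 14]. We know of no earlier classification of the tradeoff between classical communication and advantage.

### 1.2 Sampling and Communication Complexity

A *predicate* $D$ is a function from a subset of $\{0,\dots,n\}$ to $\{-1,1\}$. Let $R_\epsilon(D)$ be the least worst-case cost of a public-coin protocol that outputs $D(|a\cap b|)$ with probability at least $1/2+\epsilon$ whenever this value is defined. The transcript is required to determine the output. Throughout, $0<\epsilon\le1/4$.

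If each element of the universe is sampled independently with probability $\delta$, the players see $\mathrm{Bin}(w,\delta)$ common elements, where $w=|a\cap b|$. Let $\delta_\epsilon(D)$ be the least rate $\delta\in[0,1]$ for which some *test* $h:\mathbb Z_{\ge0}\to[-1,1]$ satisfies
$$D(w)\,\mathbf E[h(\mathrm{Bin}(w,\delta))]\ge2\epsilon\qquad\text{for all } w \text{ in the domain of } D.$$
For a given $\delta$, this is a linear program in $n+1$ variables. Our main theorem is the following.

**Theorem 1.2.** *Fix $\gamma>0$. For every predicate $D$ whose domain lies in $[0,(1-\gamma)n]$,*
$$\Omega_\gamma\big(n\,\delta_\epsilon(D)\big)-\log(1/\epsilon)\ \le\ R_\epsilon(D)\ \le\ O\big(1+n\,\delta_\epsilon(D)\big).$$
*The lower bound also holds for $\log \mathrm{rank}^+(M)$, the logarithm of the nonnegative rank, whenever $M$ has entries in $[0,1]$ and satisfies $D(|a\cap b|)(M(a,b)-1/2)\ge\epsilon$ on the domain of $D$.*

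Neither the restriction on the domain nor the additive term can simply be dropped (Remark 3.6). For predicates that change sign at a bounded number of consecutive points, we can avoid both. Define, on all of $\{0,\dots,n\}$,
$$D_{t,k}(w)=\prod_{i=0}^{k-1}\mathrm{sign}\big(w-t-i-\tfrac12\big).$$
Thus $D_{t,1}$ asks whether $w>t$, and $D_{t,2}$ asks whether $w=t+1$.

**Theorem 1.3.** *Fix $k\ge1$. For all sufficiently large $n$, all integers $0\le t\le n/2$ and all $0<\epsilon\le1/4$,*
$$R_\epsilon(D_{t,k})=\Theta_k\Big(\min\big\{n,\ 1+\epsilon^{1/k}n+\epsilon^{2/k}tn\big\}\Big).$$

The case $t=0$, $k=1$ is the theorem of [5]. The case $t=0$, $k=2$ shows that recognizing a single common element does cost $\sqrt\epsilon\,n$ bits. For the threshold $t=n/2$, the cost grows like $\epsilon^2n^2$ as $\epsilon$ goes from $1/n$ to $1/\sqrt n$.

Small advantages also multiply across instances. Klauck [16] showed that solving $k$ instances of disjointness with a small constant times $kn$ bits succeeds with probability $2^{-\Omega(k)}$. For the XOR of the answers, we find how the base of the exponential depends on the communication.

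**Theorem 1.4.** *For $n\ge3$ and $2k\le C\le kn$, the best advantage of a $C$-bit protocol for the XOR of $k$ instances of disjointness on $[n]$ is $\big(\Theta(C/kn)\big)^k$.*

Finally we return to slack matrices. Let $S_{t,s}(a,b)=(|a\cap b|-t)^2+s$.

**Theorem 1.5.** *For every integer $1\le t\le n/2$ and every real $s\ge0$,*
$$\Omega\Big(\frac{nt}{s+t}\Big)-O(\log n)\ \le\ \log\mathrm{rank}^+(S_{t,s})\ \le\ O\Big(\frac{nt}{s+t}+\log n\Big).$$

For $t=1$ the lower bound is due to [5], whose proof needs only the entries with $|a\cap b|\le1$. Repeating coordinates extends it to $s=\Omega(t^2)$. The new range is $s\ll t^2$.

### 1.3 Complex Probabilities

Let $P(w)$ be the average output of a protocol on inputs with $w$ common elements. For disjointness one has to bound $P(1)-P(0)$. A predicate that changes sign $k$ times calls for a sharp bound on a $k$th difference of $P$. It helps to compare what the existing methods say about $P$.

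- **Information complexity** [5, 13] and level-one Fourier bounds [10] give sharp first-order estimates. These include the bounds for disjointness and for Gap-Hamming, the latter first proved in [6].
- **Polynomial approximation** [22] reaches differences of every order. However, it applies to quantum protocols too, so it cannot prove more than about $\sqrt n$ for the predicate $|a\cap b|=1$.
- **Approximation by nonnegative juntas** [11] is classical and reaches every order. It uses an inner product gadget on $\Theta(\log n)$ bits, and encoding that gadget as a single intersection enlarges the universe polynomially.
- **Anti-concentration.** Rao and Yehudayoff [20] showed that the characteristic function of an inner product still decays on a large rectangle, with a constant-factor loss in the exponent. They deduced a linear lower bound for exact Gap-Hamming. This is the closest earlier work to our approach.

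We use the input distribution of [5], which consists of $m$ blocks of size three, but let each block intersect with a small probability $x$. Our central inequality implies that the intersection size $W$, conditioned on a rectangle of probability $2^{-C}$, satisfies
$$\big|\mathbf E[e^{\mathrm i\phi W}]\big|\le\big|1-x+xe^{\mathrm i\phi}\big|^{\,m-O(C)}.$$
Conditioning on the values of $O(C)$ blocks would give the same bound. There is no additive error, and the loss in the exponent is proportional to $C$. These two features let us handle small advantages.

The proof treats one block and then tensorizes, following the pattern of Beckner's complex hypercontractivity [2]. Beckner's inequality compares imaginary correlation with independence, and was recently used in [7] to bound second-order Fourier terms. We need to compare with a distribution that is far from independent and may be supported on disjoint pairs. For this we carry a second, positive function through the induction. Contour integration then turns the inequality into a sampling test. Complex analysis has been used before to construct tests on binomial samples, for Bernoulli factories [18] and for population recovery [17].

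## 2 A New Method to Bound the Advantage

Following [5], we take $m$ blocks of three elements and give each player one element of each block. The inputs are then strings $a,b\in[3]^m$, and the intersection size is $W(a,b)=|\{j:a_j=b_j\}|$.

**Definition 2.1.** For $z\in\mathbb C$, let $K_z$ be the $3\times3$ matrix with $z$ on the diagonal and $(1-z)/2$ elsewhere. For $\mathbf z\in\mathbb C^m$ and a matrix $M$ on $[3]^m\times[3]^m$, let
$$\mu_{\mathbf z}(M)=3^{-m}\sum_{a,b}M(a,b)\prod_{j=1}^mK_{z_j}(a_j,b_j).$$
We write $\mu_z$ when all $z_j$ equal $z$. Also let
$$d(z)=|z|-\mathrm{Re}\,z,\qquad\Lambda(z)=|z|+|1-z|,\qquad\hat z=|z|/\Lambda(z).$$

For $z\in[0,1]$, $\mu_z$ is expectation under a distribution in which $W\sim\mathrm{Bin}(m,z)$. In general $\mu_{\mathbf z}(1)=1$, and taking absolute values of the entries of $K_z$ gives $\Lambda(z)K_{\hat z}$.

**Fact 2.2.** *If $|z|\le1/2$, then $(\mathrm{Im}\,z)^2\le d(z)$ and $1+d(z)\le\Lambda(z)\le1+2d(z)$.*

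*Proof.* We have $(\mathrm{Im}\,z)^2=d(z)(|z|+\mathrm{Re}\,z)\le d(z)$. Also $\Lambda(z)-1-d(z)=(\mathrm{Im}\,z)^2/(|1-z|+1-\mathrm{Re}\,z)$, and this denominator is at least one. $\square$

Given $\theta>0$, a complex function $F$ and a positive function $H$, define pointwise
$$\Phi(F,H)=\big(|F|/H^{1-\theta}\big)^{2/\theta}.$$
Expectations over $[3]$ and $[3]^m$ are uniform. We prove the next lemma in Section 6.

**Lemma 2.3 (Main).** *There is an absolute constant $A\ge8$ with the following property. Let $|z|\le1/2$ and $0<\theta\le1/2$, with $\theta\ge A\,d(z)$. Then for all $F:[3]\to\mathbb C$ and $H:[3]\to(0,\infty)$,*
$$\mathbf E[\Phi(K_zF,K_{\hat z}H)]\le\mathbf E[\Phi(F,H)].$$

From now on $r=1/(4A)$, so that $A\,d(z)\le1/2$ whenever $|z|\le r$.

**Theorem 2.4.** *Suppose $|z_j|\le r$ for all $j$, and let $\theta=A\max_jd(z_j)$. For all $f,g:[3]^m\to[0,1]$,*
$$|\mu_{\mathbf z}(fg^T)|\le\mu_{\hat{\mathbf z}}(fg^T)^{1-\theta}.$$

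*Proof.* If $\theta=0$ then $\hat{\mathbf z}=\mathbf z$ and there is nothing to prove. So let $\theta>0$. By continuity we may assume $f>0$.

Start with $F=H=f$. For $j=1,\dots,m$, apply $K_{z_j}$ to $F$ and $K_{\hat z_j}$ to $H$ in coordinate $j$. The function $H$ stays positive. Lemma 2.3, applied for each setting of the other coordinates, shows that no step increases $\mathbf E[\Phi(F,H)]$. Hence at the end $\mathbf E[\Phi(F,H)]\le\mathbf E[f^2]\le1$. Since $g\le g^{1-\theta}$, Hölder's inequality gives
$$|\mu_{\mathbf z}(fg^T)|=|\mathbf E[gF]|\le\mathbf E\big[(gH)^{1-\theta}\Phi(F,H)^{\theta/2}\big]\le\mathbf E[gH]^{1-\theta}\,\mathbf E\big[\Phi(F,H)^{1/2}\big]^\theta.$$
The last factor is at most one, and $\mathbf E[gH]=\mu_{\hat{\mathbf z}}(fg^T)$. $\square$

**Definition 2.5.** For $C\ge1$, a matrix has *cost $C$* if it is a convex combination of matrices that have entries in $[0,1]$ and nonnegative rank at most $2^C$.

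The matrix of acceptance probabilities of a $C$-bit public-coin protocol has cost $C$, and so do its submatrices.

**Corollary 2.6.** *If $M$ has cost $C$, and $\mathbf z$ and $\theta$ are as in Theorem 2.4, then*
$$|\mu_{\mathbf z}(M)|\le2^{C\theta}\mu_{\hat{\mathbf z}}(M)^{1-\theta}\qquad\text{and}\qquad|\mu_{\mathbf z}(2M-1)|\le3e^{C\theta}.$$

*Proof.* In a nonnegative factorization $\sum_if_ig_i^T$ of a matrix with entries in $[0,1]$, each term can be rescaled so that $f_i,g_i\le1$. Apply Theorem 2.4 to each term. Then use the concavity of $y^{1-\theta}$, first over the terms and then over the convex combination. The second bound follows from the first. $\square$

**Definition 2.7.** The *profile* $P(w)$ of $M$ is the average of $2M-1$ over the pairs with $W=w$. Let $p(z)=\mu_z(2M-1)$ and $\Delta P(w)=P(w+1)-P(w)$.

With this notation,
$$p(z)=\sum_{w=0}^m\binom mwz^w(1-z)^{m-w}P(w)=\sum_{k=0}^m\binom mk\Delta^kP(0)\,z^k,\tag{1}$$
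where the second equality holds for any sequence $P$. If $M$ has cost $C$, then
$$|p(z)|\le3\exp\big(AC\,d(z)\big)\qquad\text{for }|z|\le r.\tag{2}$$

## 3 From Protocols to Samples

Here we prove Theorem 1.2. We begin with two standard facts and the upper bound.

**Fact 3.1.** *(i) One sample of $\mathrm{Bin}(w,\min\{1,k\delta\})$ can be turned into $k$ independent samples of $\mathrm{Bin}(w,\delta)$ without knowing $w$. (ii) For any constant $B$, a constant number of independent repetitions raises advantage $\epsilon/B$ to advantage $\epsilon$.*

*Proof.* For (i), thin the sample to rate $1-(1-\delta)^k$. Then assign each surviving element to a $\delta$-random subset of $[k]$, conditioned on being nonempty. For (ii), a majority of three turns advantage $y\le1/4$ into at least $3y/2-2y^3\ge11y/8$. $\square$

**Lemma 3.2.** *Every predicate, with any domain, has $R_\epsilon(D)=O(1+n\delta_\epsilon(D))$.*

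*Proof.* The sample may be unusually large, and we handle this by guessing. Let $h$ be a test at rate $\delta=\delta_\epsilon(D)$. Put $C=\lceil2\delta n\rceil$ and $u(T)=\max\{0,|T|-C\}$. The players publicly draw $T\subseteq[n]$ with probability $\delta^{|T|}(1-\delta)^{n-|T|}2^{u(T)}/Z$. The normalizing constant satisfies $Z\le1+2^{-C}(1+\delta)^n\le2$.

Alice sends her bits on the first $\min\{C,|T|\}$ elements of $T$. The public coins guess her other $u(T)$ bits, and she says whether the guess is right. If it is, Bob announces a sign with mean $h(|a\cap b\cap T|)$. Otherwise he announces a uniform sign. The expected output is $\mathbf E[h(\mathrm{Bin}(w,\delta))]/Z$, and Fact 3.1(ii) completes the proof. $\square$

For the lower bound we need to recover a sequence from its polynomial.

**Lemma 3.3.** *Let $q(z)=\sum_{l=0}^m\binom mlz^l(1-z)^{m-l}h(l)$, and let $0\le j\le m/4$ be an integer. If $|q(z)|\le B\exp(m\,d(z)/4)$ whenever $j/m\le|z|\le2j/m$, then $|h(j)|=O(B)$.*

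*Proof.* The case $j=0$ is immediate. Otherwise let $x=j/m$, $\chi=1-x+xe^{\mathrm i\phi}$ and $z=xe^{\mathrm i\phi}/\chi$. Then $x\le|z|\le2x$, $\Lambda(z)=1/|\chi|$, and
$$\chi^mq(z)=\sum_l\Pr[\mathrm{Bin}(m,x)=l]\,h(l)\,e^{\mathrm il\phi}.$$
Since $d(z)\le1$, we have $e^{d(z)/2}\le1+d(z)\le\Lambda(z)$, and so $|q(z)|\le B|\chi|^{-m/2}$. Fourier inversion gives
$$\Pr[\mathrm{Bin}(m,x)=j]\,|h(j)|\le\frac B{2\pi}\int_{-\pi}^\pi\big(1-2x(1-x)(1-\cos\phi)\big)^{m/4}d\phi=O(B/\sqrt j).$$
The probability on the left is $\Omega(1/\sqrt j)$ by Stirling's formula. $\square$

The next lemma simulates a protocol on small intersections.

**Lemma 3.4.** *Let $P$ be the profile of a matrix of cost $C$, and let $4AC/m\le\delta\le1$. There is a function $h$ with $|h|=O(1)$ such that*
$$\big|\mathbf E[h(\mathrm{Bin}(w,\delta))]-P(w)\big|=O(2^{-r\delta m})\qquad\text{for all }w\le rm/100.$$

*Proof.* We first invert the sampling exactly. For $j\le m$, define
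$$h(j)=\sum_{k\le j}\binom jk\delta^{-k}\Delta^kP(0).$$
Since $\mathbf E\binom{\mathrm{Bin}(w,\delta)}k=\binom wk\delta^k$, we have $\mathbf E[h(\mathrm{Bin}(w,\delta))]=P(w)$. By (1), the polynomial associated with $h$ in Lemma 3.3 is $q(z)=p(z/\delta)$. For $|z|\le r\delta$, (2) gives
$$|q(z)|\le3\exp(AC\,d(z)/\delta)\le3\exp(m\,d(z)/4).$$
Hence $|h(j)|=O(1)$ for all $j\le J$, where $J=r\delta m/2$.

Now consider $j>J$. On the circle $|z|=r$ we have $|p|\le3e^{C/2}\le3e^J$. Cauchy's estimate and (1) give $|\Delta^kP(0)|\le3e^J(k/rm)^k$, and therefore
$$|h(j)|\le3e^J\Big(1+\frac j{2J}\Big)^j\le3\Big(\frac{3ej}{2J}\Big)^j.$$
On the other hand, $\Pr[\mathrm{Bin}(w,\delta)=j]\le(ew\delta/j)^j\le(eJ/50j)^j$. The product of these two bounds is at most $3\cdot4^{-j}$. So resetting $h(j)=0$ for all $j>J$ changes the expectation by $O(4^{-J})$. $\square$

We reach larger intersections by padding both sets with $v$ common elements. A sample of the padded instance does not reveal which of its elements are padding. The next lemma shows that this does not matter, provided enough common elements are not padding.

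**Lemma 3.5.** *For every $\beta\in(0,1]$ there is an $L\ge4$ with the following property. Let $1/n\le\delta\le1/L$, let $0\le v\le n$ be an integer, and let $h$ be a test. There is a function $h'$ with $|h'|=O_\beta(1)$ such that, for all $w$ with $v+\beta n\le w\le n$,*
$$\big|\mathbf E[h'(\mathrm{Bin}(w,L\delta))]-\mathbf E[h(\mathrm{Bin}(w-v,\delta))]\big|\le e^{-\delta n}.$$

*Proof.* Define
$$g_j(u)=\frac{(1+(u-1)/L)^j}{(1+\delta(u-1))^v}=\sum_{l\ge0}g_{j,l}u^l,\qquad h'(j)=\sum_lg_{j,l}h(l).$$
For every $j$ we have $\sum_l|g_{j,l}|\le(1-2\delta)^{-v}\le e^{4\delta n}$. If $j\sim\mathrm{Bin}(w,L\delta)$, then $\mathbf E[g_j(u)]=(1+\delta(u-1))^{w-v}$. So for this $h'$ the two expectations in the lemma are equal.

Reset $h'(j)=0$ for $j<L\delta(v+\beta n/2)$. By the Chernoff bound, these $j$ have total probability at most $\exp(-L\beta^2\delta n/8)$. If $L\ge40/\beta^2$, the error introduced is at most $e^{-\delta n}$.

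It remains to bound $\sum_l|g_{j,l}|$ for the other $j$. Put $\lambda=j/L$ and $\nu=\lambda-\delta v$. Then $\nu\ge\beta\delta n/2\ge\beta/2$. Since $v\le n$, it follows also that $\nu\ge\beta\lambda/3$. On the circle $|u|=1$ we have $\mathrm{Re}(u-1)=-|u-1|^2/2$, and so, for $L$ large enough in terms of $\beta$,
$$\ln|g_j(u)|=-\frac\nu2|u-1|^2+O\Big(\frac\lambda L|u-1|^2\Big)\le-\frac\nu4|u-1|^2.$$
Logarithmic differentiation gives $|ug_j'(u)-\nu g_j(u)|=O(\lambda|u-1|)\,|g_j(u)|$. By Parseval's identity,
$$\sum_l\Big(1+\frac{(l-\nu)^2}\nu\Big)g_{j,l}^2=O_\beta(\nu^{-1/2}).$$
Since $\sum_l(1+(l-\nu)^2/\nu)^{-1}=O_\beta(\nu^{1/2})$, Cauchy–Schwarz gives $\sum_l|g_{j,l}|=O_\beta(1)$. $\square$

*Proof of Theorem 1.2.* The upper bound is Lemma 3.2. For the lower bound, let $M$ have cost $C$ and satisfy $D(|a\cap b|)(2M(a,b)-1)\ge2\epsilon$ on the domain of $D$. We show that $n\delta_\epsilon(D)=O(C+\log(1/\epsilon))$. All constants may depend on $\gamma$, and we may assume that $n$ is large.

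Let $m=\lfloor\gamma n/3\rfloor$ and $\ell=rm/100$. Choose a constant $\beta>0$ with $\beta n\le\ell/4$, and take $L$ from Lemma 3.5. Set $\delta=\kappa(C+\log(1/\epsilon))/n$ for a large constant $\kappa$. If $\delta>1/L$ we are done, because $\delta_\epsilon(D)\le1$.

For each integer $0\le v\le(1-\gamma)n$, restrict $M$ to inputs made of $v$ fixed common elements and $m$ blocks. The profile $P_v$ of this submatrix satisfies $D(w)P_v(w-v)\ge2\epsilon$ wherever both factors are defined. Let $I_0=[0,\ell]$, and let $I_v=[v+\ell/4,v+\ell]$ for $v>0$. For $v=0$ apply Lemma 3.4 at rate $L\delta$. For $v>0$ apply it at rate $\delta$, and then apply Lemma 3.5. If $\kappa$ is large, we obtain functions $h_v$ with
$$D(w)\,\mathbf E[h_v(\mathrm{Bin}(w,L\delta))]\ge3\epsilon/2\qquad\text{for all }w\in I_v\text{ in the domain of }D.$$
These functions are bounded by a constant $B\ge1$ that does not depend on $\kappa$.

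Now take two independent samples $j_1,j_2$ at rate $L\delta$. Let $\tilde w=j_1/(L\delta)$ and $v=\max\{0,\lfloor\tilde w-\ell/2\rfloor\}$. Output a sign with mean $h_v(j_2)/B$, or with mean zero if $v>(1-\gamma)n$.

By the Chernoff bound, $|\tilde w-w|\le\ell/8$ except with probability $2e^{-\Omega(\delta n)}\le\epsilon/(4B)$. On this event $w\in I_v$ and $v\le w\le(1-\gamma)n$. Hence $D(w)$ times the expected output is at least $\epsilon/B$. Fact 3.1 now gives $\delta_\epsilon(D)=O(\delta)$. $\square$

**Remark 3.6.** Testing whether $w=n$ takes two bits, but sampling needs rate $\Omega(1)$ for constant advantage. So some restriction on the domain is necessary.

Next let $D$ be parity on $\{0,\dots,k\}$, where $k=\lfloor n/2\rfloor$, and let $\epsilon=2^{-n-1}$. Guessing Alice's input gives $R_\epsilon(D)\le2$. For any test, the $k$th difference of $w\mapsto\mathbf E[h(\mathrm{Bin}(w,\delta))]$ at zero is $\delta^k\Delta^kh(0)$. This forces $\delta^k\ge2\epsilon$, so $\delta_\epsilon(D)=\Omega(1)$. Hence the additive term is necessary too.

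## 4 Tight Bounds for Thresholds and Parities

The additive term in Theorem 1.2 came from truncating tails and from locating $w$. To bound a single difference of the profile, we need neither step.

**Fact 4.1.** *We have $d(z+\xi)\le d(z)+2|\xi|$. If $z\ne0$, then also $d(z+\xi)\le2d(z)+4|\xi|^2/|z|$.*

*Proof.* The first bound is the triangle inequality. For the second, write $z=y^2$ and $z+\xi=y'^2$, with signs chosen so that $|y+y'|\ge|y|$. Then $|y-y'|\le|\xi|/\sqrt{|z|}$. Now use $d(y^2)=2(\mathrm{Im}\,y)^2$. $\square$

**Lemma 4.2.** *Let $P$ be the profile of a matrix of cost $C$. Suppose $m\ge2k$, $C\le(m-k)/(8A)$ and $0\le t\le rm/8$. Then*
$$|\Delta^kP(t)|=O_k\Big(\min\Big\{\frac Cm,\sqrt{\frac C{mt}}\Big\}^k\Big),$$
*where the second entry of the minimum is omitted if $t=0$.*

*Proof.* Let $\rho=\frac r2\max\{1/C,\sqrt{t/(mC)}\}$, so that $\rho\le r/2$. Consider any $z$ with $t/(m-k)\le|z|\le2t/(m-k)$, and note that $|z|\le r/2$. By Fact 4.1, $d(z+\xi)\le2d(z)+O(1/C)$ whenever $|\xi|=\rho$. Cauchy's estimate and (2) give
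$$|p^{(k)}(z)|\le O_k(\rho^{-k})\exp(2AC\,d(z))\le O_k(\rho^{-k})\exp\big((m-k)d(z)/4\big).$$
Differentiating (1), we find
$$p^{(k)}(z)=\frac{m!}{(m-k)!}\sum_w\binom{m-k}wz^w(1-z)^{m-k-w}\Delta^kP(w).$$
So Lemma 3.3, with $m-k$ in place of $m$, gives $|\Delta^kP(t)|=O_k((m\rho)^{-k})$. $\square$

*Proof of Theorem 1.3.* Consider a $C$-bit protocol with advantage $\epsilon$. The predicate is not constant, so $C\ge1$. Let $m=\lfloor n/6\rfloor$ and $t_0=\min\{t,\lfloor rm/8\rfloor\}$, so that $t_0=\Omega(t)$. Restrict to inputs made of $t-t_0$ fixed common elements and $m$ blocks.

On $t_0,\dots,t_0+k$ the profile alternates in sign and has absolute value at least $2\epsilon$. Hence $|\Delta^kP(t_0)|\ge2^{k+1}\epsilon$. Either $C=\Omega(n)$, or Lemma 4.2 applies and gives $C=\Omega_k(\epsilon^{1/k}n+\epsilon^{2/k}tn)$.

For the upper bound, let $\delta=\epsilon^{1/k}+\epsilon^{2/k}t$. If $\delta>1$, Alice sends her whole input. Otherwise, fix $t'\in\{t,\dots,t+k-1\}$ and let $j_0$ be a mode of $\mathrm{Bin}(t',\delta)$. The function $\pi(w)=\Pr[\mathrm{Bin}(w,\delta)>j_0]$ is nondecreasing, and
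$$\pi(t'+1)-\pi(t')=\delta\Pr[\mathrm{Bin}(t',\delta)=j_0]=\Omega\Big(\frac\delta{\sqrt{1+\delta t'}}\Big)=\Omega_k(\epsilon^{1/k}).$$
So the test $\mathbf 1[j>j_0]-(\pi(t')+\pi(t'+1))/2$ has advantage $\Omega_k(\epsilon^{1/k})$ for $D_{t',1}$. The product of these $k$ tests, run on independent samples, has advantage $\Omega_k(\epsilon)$ for $D_{t,k}$. Fact 3.1 and Lemma 3.2 complete the proof. $\square$

*Proof of Theorem 1.4.* Consider a $C$-bit protocol with advantage $\epsilon$. Use $m=\lfloor n/3\rfloor$ blocks in each instance, and give the blocks of instance $i$ the parameter $z_i$. Let $P(w_1,\dots,w_k)$ be the average output when instance $i$ has $w_i$ common elements. The coefficient of $z_1\cdots z_k$ in $\mu_{\mathbf z}(2M-1)$ is
$$m^k\sum_{w\in\{0,1\}^k}(-1)^{k-|w|}P(w),$$
and its absolute value is at least $2\epsilon(2m)^k$. When every $|z_i|=rk/C$, Corollary 2.6 bounds the polynomial by $3e^{k/2}$. Cauchy's estimate gives $2\epsilon(2m)^k\le3e^{k/2}(C/rk)^k$, so $\epsilon\le(O(C/kn))^k$.

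Conversely, let $u=\lfloor(C-1)/k\rfloor$, so that $C/(4k)\le u\le n$. In each instance Alice sends her bits on $u$ distinct random coordinates. If Bob sees a common element, he guesses "intersecting". Otherwise he guesses "disjoint" with probability $1/2+u/(4n)$. The guesses are independent, and each has correlation at least $u/(2n)$ with the truth. Their XOR therefore has advantage at least $\frac12(u/2n)^k$. $\square$

## 5 Shifted Slack Matrices

The correlation polytope is the convex hull of the matrices $bb^T$ with $b\in\{0,1\}^n$. For each $a\in\{0,1\}^n$ it satisfies
$$\langle2t\,\mathrm{diag}(a)-aa^T,X\rangle\le t^2+s,$$
and the slack of $bb^T$ in this inequality is $S_{t,s}(a,b)$. By the factorization theorem [25, 3], every relaxation of the polytope that satisfies these inequalities has extension complexity at least $\mathrm{rank}^+(S_{t,s})-1$. The matrix $S_{t,s}$ has positive semidefinite rank $O(n)$, so methods that bound both ranks at once, such as [19], cannot give Theorem 1.5.

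*Proof of Theorem 1.5.* We first prove the lower bound. Increasing $s$ raises the nonnegative rank by at most one, so we may assume $s\ge t$. We may also assume that $s\le n^2$ and that $n$ is large, since otherwise the bound is trivial. Let $m=\lfloor n/6\rfloor$. Padding as in Section 4 lets us assume $1\le t\le rm/2$, at the price of a constant factor in $t$.

On the block inputs,
$$q(z):=\mu_z(S_{t,s})=(mz-t)^2+mz(1-z)+s.$$
Let $N=2n^2\,\mathrm{rank}^+(S_{t,s})$. Apply Corollary 2.6 to $S_{t,s}/(2n^2)$ and use $q(\hat z)\ge1$. This gives
$$\ln\frac{|q(z)|}{q(\hat z)}\le A\,d(z)\ln N\qquad\text{for }|z|\le r.$$
It suffices to show $\ln N=\Omega(mt/s)$.

- **Case $s\ge t^2/25$.** Take $z=-y$ with $y>0$, so that $d(z)=2y$ and $\hat z=y/(1+2y)$. Letting $y\to0$ gives $A\ln N\ge-q'(0)/q(0)=m(2t-1)/(t^2+s)=\Omega(mt/s)$.
- **Case $s<t^2/25$.** Take $z=(t+3\mathrm i\sqrt s)/m$. Then $|z|\le r$, $d(z)\le9s/(2tm)$ and $\mathrm{Re}\,q(z)\le-8s+t\le-7s$. By Fact 2.2, both $\hat z$ and $\mathrm{Re}\,z$ lie in $[|z|-d(z),|z|]$. Hence $|m\hat z-t|\le9s/(2t)\le\sqrt s$, and so $q(\hat z)\le4s$. Thus $A\,d(z)\ln N\ge\ln(7/4)$, as required.

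The upper bound is trivial if $s\le2t$. Otherwise let $u=\max\{2,\lceil2nt/s\rceil\}$, $\delta=u/n$, and $\delta_2=u(u-1)/(n(n-1))\le\delta^2$. Define
$$h(j)=j(j-1)/\delta_2-(2t-1)j/\delta+t^2+s.$$
Then $h(0)\ge0$, and for $j\ge1$ we have $h(j)\ge((j-1)/\delta-t)^2-2t/\delta+s\ge0$.

For a uniformly random $u$-subset $T$ of $[n]$, we have $S_{t,s}(a,b)=\mathbf E[h(|a\cap b\cap T|)]$. This identity uses only the probabilities that $T$ contains given elements and given pairs. By Carathéodory's theorem, it also holds for some distribution on $O(n^2)$ sets $T$. Each $T$ contributes a nonnegative matrix with at most $2^u$ distinct rows, so $\mathrm{rank}^+(S_{t,s})=O(n^22^u)$. $\square$

## 6 A Single Block

It remains to prove Lemma 2.3. The triangle inequality proves it up to a factor close to one. When the functions are far from constant, there is enough slack to absorb this factor. When they are nearly constant, the first-order errors cancel across the three points, and the slack absorbs the second-order errors.

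Write $x=\hat z$, $K=K_x$, $\eta=8/A$ and $\tau=\Lambda(z)^2-1$. All implied constants in this section are absolute, and we choose $\eta$ small at the end. The matrix $K$ is doubly stochastic, and its off-diagonal entries are at least $1/4$ because $x\le1/2$. By Fact 2.2,
$$0\le\tau\le\eta\theta\qquad\text{and}\qquad(\mathrm{Im}\,z)^2\le\eta\theta.\tag{3}$$

By continuity we may assume that $F$ has no zeros. Define $G>0$ by $|F|=H^{1-\theta}G^\theta$, so that $\Phi(F,H)=G^2$. Rescaling $F$ and $H$, we may assume $\max H=\max G=1$.

**Definition 6.1.** We measure the variation of the moduli and of the phases by
$$\alpha=1-\min_i\min\{H_i,G_i\},\qquad\beta=\frac1{\sqrt\theta}\max_{i,j}\Big|\frac{F_i}{|F_i|}-\frac{F_j}{|F_j|}\Big|,\qquad\sigma=\sqrt{\alpha^2+\beta^2}.$$
We also define two functions on $[3]$:
$$B=\Phi(K|F|,KH),\qquad X=\frac1\theta\Big(\frac{|K_zF|^2}{(K|F|)^2}-1\Big).$$

Then $\Phi(K_zF,KH)=B(1+\theta X)^{1/\theta}\le Be^X$, so it suffices to prove
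$$\mathbf E[Be^X]\le\mathbf E[G^2].\tag{4}$$
The triangle inequality gives $|K_zF|\le\Lambda(z)K|F|$, and hence $X\le\tau/\theta\le\eta$.

**Lemma 6.2.** *We have $(1-\alpha)^4\le B\le1$ and $\mathbf E[B]\le\mathbf E[G^2]-\Omega(\alpha^2)$.*

*Proof.* Since $H\le1$, we have $|F|\ge(1-\alpha)^\theta H$. Hence $B\ge(1-\alpha)^2(KH)^2\ge(1-\alpha)^4$.

Hölder's inequality gives $K|F|\le(KH)^{1-2\theta}(K\sqrt{HG})^{2\theta}$. Together with Cauchy–Schwarz, this yields
$$B\le\frac{(K\sqrt{HG})^4}{(KH)^2}\le(K\sqrt{HG})^2\,\frac{KG}{KH}\le(KG)^2\le K(G^2)\le1.$$
Let $\{i,j,l\}=[3]$. Applying Lagrange's identity to the third and fourth inequalities, and using $K(i,j)K(i,l)\ge1/16$, we get
$$K(G^2)_i-B_i\ge\frac1{16}(G_j-G_l)^2+\frac1{16}\frac{(KG)_i}{(KH)_i}\Big(\sqrt{H_jG_l}-\sqrt{H_lG_j}\Big)^2.$$

Suppose $\alpha>0$. If $\min G\le1-\alpha/10$, let $j$ and $l$ maximize and minimize $G$. Then the first term is $\Omega(\alpha^2)$. Otherwise $\min H=1-\alpha$, and we let $j$ and $l$ maximize and minimize $H$. Then $KG/KH\ge0.9$, and
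$$\sqrt{H_jG_l}-\sqrt{H_lG_j}\ge\sqrt{1-\alpha/10}-\sqrt{1-\alpha}\ge0.45\,\alpha,$$
so the second term is $\Omega(\alpha^2)$. The lemma follows because $\mathbf E[K(G^2)]=\mathbf E[G^2]$. $\square$

**Lemma 6.3.** *If $\alpha\le1/2$, then $X=-Q+Y+O(\sqrt\eta\,\sigma^2)$ for real functions $Q$ and $Y$ on $[3]$ that satisfy*
$$0\le Q\le\beta^2,\qquad\max Q\ge\beta^2/64,\qquad\mathbf E[Y]=0,\qquad|Y|=O(\sqrt\eta\,\sigma).$$

*Proof.* Define $Q=\big((K|F|)^2-|KF|^2\big)/\big(\theta(K|F|)^2\big)$. At the point $i$, the numerator equals
$$\sum_{j<l}K(i,j)K(i,l)\,|F_j||F_l|\,\Big|\frac{F_j}{|F_j|}-\frac{F_l}{|F_l|}\Big|^2.$$
This gives $0\le Q\le\beta^2$. We have $1/2\le1-\alpha\le|F|\le1$. So if $i$ is the point outside a pair that attains the maximum in the definition of $\beta$, then $Q_i\ge\beta^2/64$.

Let $F'_i$ be the average of $F$ over the two points other than $i$, and let $U=F-F'$. Then $K_zF=zF+(1-z)F'$ and $KF=F'+xU$. The number $\zeta=z(1-\bar z)$ satisfies $\mathrm{Im}\,\zeta=\mathrm{Im}\,z$ and $2(|\zeta|-\mathrm{Re}\,\zeta)=\tau$. Expanding the squares gives
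$$|K_zF|^2=(1+\tau)|KF|^2-\tau\,\mathrm{Re}(F\overline{F'})-2\,\mathrm{Im}\,z\;\mathrm{Im}(F\overline{F'}).$$
Consequently
$$(X+Q)(K|F|)^2=\frac\tau\theta\Big[(2x-1)\mathrm{Re}(U\overline{F'})+x^2|U|^2\Big]-\frac{2\,\mathrm{Im}\,z}\theta\,\mathrm{Im}(F\overline{F'}).\tag{5}$$
Define
$$Y=\frac\tau\theta(2x-1)\mathrm{Re}(U\overline{F_1})-\frac{2\,\mathrm{Im}\,z}\theta\,\mathrm{Im}(F\overline{F'}).$$
Then $\mathbf E[Y]=0$, because $\sum_iU_i=0$ and $\sum_iF_i\overline{F'_i}=\frac12\sum_{i\ne j}F_i\overline{F_j}$ is real.

Any two values of $F$ differ by at most $\alpha+\beta\sqrt\theta=O(\sigma)$, and $|\mathrm{Im}(F\overline{F'})|\le\beta\sqrt\theta$. By (3), it follows that $|Y|=O(\sqrt\eta\,\sigma)$ and that the right side of (5) is $Y+O(\eta\sigma^2)$. Multiplying by $(K|F|)^{-2}=1+O(\alpha)$ proves the lemma. $\square$

*Proof of Lemma 2.3.* We verify (4) in three cases, each of which holds once $\eta$ is a small enough absolute constant.

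- **Case $\alpha>1/2$.** By Lemma 6.2, $\mathbf E[Be^X]\le e^\eta(\mathbf E[G^2]-\Omega(1))$. This is at most $\mathbf E[G^2]$, because $\mathbf E[G^2]\le1$.

- **Case $\alpha\le1/2$ and $\beta\ge1$.** Here $\sigma\le\sigma^2\le2\beta^2$. At a point where $Q$ is largest, Lemma 6.3 gives $X\le-\beta^2/64+O(\sqrt\eta\,\beta^2)\le-1/128$. At the other points $X\le\eta$. Since $1/16\le B\le1$,
$$\mathbf E[Be^X]\le\mathbf E[B]+O(\eta)-\Omega(1)\le\mathbf E[G^2].$$

- **Case $\alpha\le1/2$ and $\beta<1$.** Now $\sigma=O(1)$. Lemmas 6.2 and 6.3 give $e^{X+Q}=1+Y+O(\sqrt\eta\,\sigma^2)$ and $Be^{-Q}=1+O(\sigma)$. Hence
$$Be^X=Be^{-Q}+Y+O(\sqrt\eta\,\sigma^2).$$
The same lemmas give $\mathbf E[Be^{-Q}]\le\mathbf E[B]-\Omega(\beta^2)\le\mathbf E[G^2]-\Omega(\sigma^2)$. Since $\mathbf E[Y]=0$,
$$\mathbf E[Be^X]\le\mathbf E[G^2]-\Omega(\sigma^2)+O(\sqrt\eta\,\sigma^2)\le\mathbf E[G^2].\qquad\square$$
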